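# The Days On Days Off Scheduling Problem with Unequal Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Days On Days Off Scheduling Problem asks for a roster that meets daily requests for staff. Local bounds restrict the lengths of work periods and off periods, and global bounds restrict each worker's total numbers of work days and days off. For identical workers, Nießen and Paschmanns gave polynomial-time algorithms for two cases: no local lower bounds, and no global bounds. They proposed heterogeneous workers as a next step.

We show that, with the bounds given in the input, both cases become NP-complete as soon as a single worker differs from the rest. In the first case it suffices that this worker may work more days in total. If the requests in that case are exact, one exceptional worker can be handled in polynomial time, while two make the problem NP-complete. We also prove a complexity dichotomy for fixed local upper bounds, no local lower bounds and individual global bounds. In particular, it is NP-complete to decide whether there is a binary matrix with given row and column sums in which no row has three consecutive ones. Finally, we classify all variants in which each of the six bounds is absent, shared or individual.

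## 1 Introduction

Efficient algorithms for personnel scheduling often treat the staff as interchangeable. They decide how many people work on each day and distribute the days afterwards. Real contracts differ, and one might hope that such algorithms survive when the differences are few or simple.

Polynomial and NP-hard rostering problems have been identified by Brucker et al. (2011), Smet et al. (2016) and den Hartog et al. (2023). Individual workloads also arise in discrete tomography, where a roster is a binary matrix with prescribed row and column sums. Without further rules, this problem was solved by Gale (1957) and Ryser (1957). If no row may contain two adjacent ones, it is solved by the greedy algorithms for placing bars of Picouleau (2001) and Dürr et al. (2003).

Brunetti et al. (2007) consider timetabling constraints, which forbid isolated ones and limit runs of zeros. Brlek et al. (2016) obtain algorithms and NP-completeness results for a parameterised form of such constraints. We know the latter paper only from its abstract, so we cannot exclude an overlap with those cases of Theorem 7 in which just one bound is finite.

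Our subject is the Days On Days Off Scheduling Problem (DODOSP) of Brunner et al. (2013). Nießen and Paschmanns (2024) determined its complexity for identical workers. Any global bound combined with any local lower bound makes it NP-complete, even for exact requests (their Theorem 8). Without local lower bounds, or without global bounds, it can be decided in $O(D^2)$ time for $D$ days (their Theorems 9 and 16). The first extension they suggest is to heterogeneous workers.

We prove that, unless P = NP, neither algorithm can be extended even to one exceptional worker. To our knowledge, these are the first hardness results for the problem without local lower bounds, or without global bounds, in which all but one of the workers are identical. The reductions use long periods. We therefore also study fixed upper bounds on the period lengths, with individual workloads, and determine exactly which values are tractable.

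Section 2 defines the problem and explains the ideas. Section 3 treats exceptional workers, and Section 4 treats fixed upper bounds. Section 5 derives the classification by shared and individual bounds, and Section 6 concludes.

## 2 Problem introduction

We first fix the terminology, which extends that of Nießen and Paschmanns (2024), and then describe the two sources of hardness.

### 2.1 Formal definition

**Definition 1.** A *plan* for $D$ days is a word $x\in\{0,1\}^D$, where $x_d=1$ means that day $d$ is a work day. Its *workload* $|x|$ is its number of ones. Maximal runs of ones are *work periods*, and maximal runs of zeros are *off periods*. A *schedule* assigns a plan to every worker.

**Definition 2.** A *contract* is a tuple $(l_w,u_w,l_o,u_o,U_w,U_o)$. A plan *respects* it if

- every work period has length in $[l_w,u_w]$,
- every off period has length in $[l_o,u_o]$, and
- $D-U_o\le |x|\le U_w$.

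The first four bounds are *local* and the last two are *global*. A lower bound of $1$ or an upper bound of $\infty$ is *trivial*. Bounds that a construction does not mention are trivial.

> **Heterogeneous DODOSP**
>
> **Input:** A number of days $D$, a list of $N$ workers with their contracts, and requests $0\le r_l^d\le r_u^d\le N$ for $d\in[D]$.
>
> **Question:** Is there a schedule in which every plan respects its worker's contract and, on each day $d$, between $r_l^d$ and $r_u^d$ workers are on duty?

Since the workers are listed, a schedule is a polynomial certificate and the problem is in NP. All numbers in the instances we construct are polynomially bounded, so all our hardness results hold in the strong sense.

Requests are *exact* if $r_l^d=r_u^d=:r^d$ for all $d$. An instance is *tight* if its requests are exact, every $U_o$ is trivial, and the values $U_w$ of the workers sum to $\sum_d r^d$.

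*Remark.* In a tight instance every worker must work exactly $U_w$ days. The feasible schedules therefore stay the same if we drop the upper requests, or if we instead replace each $U_w$ by $U_o=D-U_w$. We also use that complementing all plans exchanges the roles of work days and days off.

### 2.2 Overview of main arguments

Suppose that everybody must work at least once in any $q$ consecutive days, and cut the horizon into rounds of length $q$. A worker who can afford only one work day per round may move that day earlier within the round, but never later. Over many rounds, $k$ such workers must stand still for a long time, and their positions then describe a set of vertices of a graph. We repeatedly request work at both ends of an edge. The exceptional worker can serve either end but not both, so the other workers must form a vertex cover.

For fixed bounds the obstacle is different. Take three workers, $u_w=2$ and the exact requests $1,1,2,1,1$. Two possible schedules are

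$$
\begin{matrix}1&1&0&1&1\\0&0&1&0&0\\0&0&1&0&0\end{matrix}
\qquad\text{and}\qquad
\begin{matrix}1&0&1&1&0\\0&1&1&0&1\\0&0&0&0&0\end{matrix}
$$

with workloads $(4,1,1)$ and $(3,3,0)$. The workloads $(4,2,0)$ are impossible, because a worker with four work days must have the middle day off. Unlike in the Gale–Ryser theorem, there is thus no single most uneven distribution of the work. The two schedules offer a choice that changes the workloads by $(-1,2,-1)$. We use it to select or reject one triple in a matching problem.

## 3 One exceptional worker

Both reductions in this section start from Vertex Cover (Karp, 1972). Let $G$ be a graph on $[n]$ with at least one edge, and let $1\le k<n$. We may assume that vertex $1$ is isolated. If $G$ has a vertex cover of size at most $k$, it then has one, called $S$, with $|S|=k$ and $1\notin S$.

Let $e_1,\dots,e_m$ be a list consisting of $k(n+1)+1$ consecutive *passes* through the edges of $G$. Any $k$ monotone sequences with values in $\{0,\dots,n+1\}$ change at most $k(n+1)$ times in total, so there is a pass during which none of them changes. Repeating constraints to exhaust monotone changes is a known device; see Chrobak and Dürr (2001) and Lokshtanov et al. (2018).

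### 3.1 Upper bounds

**Theorem 3.** *The Heterogeneous DODOSP is NP-complete even if $r_u^d=N$ for all $d$, the only nontrivial bounds are $u_o$ and $U_w$, all workers have the same $u_o$, and all but one have the same $U_w$.*

*Proof.* Put $q=n+2$, $u_o=q-1$ and $D=(3m-1)q+2$. For $0\le v\le n+1$, write $(j,v)$ for day $(j-1)q+v+2$, and call it *position* $v$ of *round* $j$. The horizon consists of the day $(0,n+1)$, the full rounds $1,\dots,3m-1$, and the day $(3m,0)$.

For $t\in[m]$, write $e_t=\{v_t,v_t'\}$ with $v_t<v_t'$, and set $r_l^d=1$ on the four days

$$
(3t-3,\,n+1),\qquad (3t-2,\,v_t),\qquad (3t-1,\,v_t'),\qquad (3t,\,0).
$$

All other lower requests are $0$. There are $k$ regular workers with $U_w=3m-1$ and one exceptional worker with $U_w=4m$.

Suppose that the cover $S$ exists. For each $v\in S$, one regular worker works at position $v$ of every full round. Since $1\le v\le n$, this plan respects $u_o$. For each $t$, the exceptional worker works on $(3t-3,n+1)$, $(3t-2,\alpha)$, $(3t-1,\beta)$ and $(3t,0)$, where

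$$
(\alpha,\beta)=\begin{cases}(v_t,0)&\text{if }v_t\notin S,\\ (n+1,v_t')&\text{if }v_t'\notin S,\\ (0,0)&\text{otherwise.}\end{cases}
$$

As $\beta\le\alpha$, consecutive work days are at most $q$ apart. All requests and global bounds are met.

Conversely, consider a feasible schedule.

**Claim.** *Every regular worker works exactly once in each full round. The positions used are non-increasing and lie in $[n]$.*

*Proof of Claim.* Any $q$ consecutive days contain a work day. The $3m-1$ full rounds therefore use up $U_w$, and days $1$ and $D$ are days off. Consecutive work days are at most $q$ apart, so the position never increases. The first $q$ days end with $(1,n)$, so the first position is at most $n$. The last $q$ days begin with $(3m-1,1)$, so the last position is at least $1$. ∎

Hence the exceptional worker serves all $2m$ requests at positions $0$ and $n+1$. This worker must also work in each of the $2m$ rounds $3t-2$ and $3t-1$, and by $U_w=4m$ does so exactly once. The days $(3t-2,v_t)$ and $(3t-1,v_t')$ are more than $q$ apart, so the exceptional worker misses one of them, and a regular worker serves it.

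Choose a pass during whose rounds no regular worker changes position. The at most $k$ positions meet every edge of $G$. ∎

With exact requests, the threshold moves up by exactly one worker.

**Corollary 4.** *The Heterogeneous DODOSP is NP-complete for tight instances in which the only nontrivial local bound is a common $u_o$ and all but two workers have the same $U_w$. The same holds with $u_w$ in place of $u_o$.*

*Proof.* In the instance above, use the exact requests $r^d=r_l^d+1$ and add a worker with $U_w=D-k(3m-1)$. The requests and the values $U_w$ both sum to $D+4m$. Deleting the new worker from a feasible schedule leaves a feasible schedule for the old instance.

In the schedule constructed from $S$, no two workers share a work day and nobody uses position $1$. Exactly $k(3m-1)$ of the days worked have $r_l^d=0$. Give the new worker precisely these days off. The requests are then met exactly, and $u_o$ is respected because the new worker works at position $1$ of every full round.

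The statement for $u_w$ follows from the remark in Section 2.1. ∎

**Proposition 5.** *With exact requests, trivial local lower bounds and at most two distinct contracts, the Heterogeneous DODOSP can be decided in polynomial time.*

*Proof.* We use Corollary 14 of Nießen and Paschmanns (2024). It states that $N$ identical workers with $l_w=l_o=1$ can meet exact requests in $[0,N]$ if and only if

- the total request lies in $[N(D-U_o),\,NU_w]$,
- any $u_w+1$ consecutive requests sum to at most $Nu_w$, and
- any $u_o+1$ consecutive requests sum to at least $N$.

Let $W^d-W^{d-1}$ be the number of workers with the first contract who work on day $d$. The second group must then supply $r^d-(W^d-W^{d-1})$ workers. For either group, each condition above bounds a difference of two variables by an integer, and so does the range of each daily number. The Moore–Bellman–Ford algorithm decides whether this system has an integral solution. ∎

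### 3.2 Local bounds

Without global bounds, one exceptional worker suffices even for exact requests. The reason is that requests do not reveal when one worker starts just as another stops.

**Theorem 6.** *The Heterogeneous DODOSP is NP-complete even if the requests are exact, all global bounds are trivial, and all workers but one have the same contract. The remaining worker differs only in $u_w$ and $u_o$.*

*Proof.* Put

$$
Z=n+1,\qquad q=(m+1)Z+1,\qquad D=(m+1)q-Z,\qquad N=m(k-1)+k+1.
$$

Everybody has $l_w=l_o=q-Z$. The regular workers have $u_w=u_o=q$, and the exceptional worker has $u_w=u_o=q+Z$. For $t\in[m]$ and $0\le v\le Z$, let

$$
\gamma_t(v)=\begin{cases}1&\text{if }v\in e_t,\\ -(m-t)(k-1)&\text{if }v=0,\\ -(t-1)(k-1)&\text{if }v=Z,\\ 0&\text{otherwise.}\end{cases}
$$

Set $r^1=m(k-1)$. For $d=tq-v$ set $r^{d+1}-r^d=(-1)^{t-1}\gamma_t(v)$, and for all other $d$ set $r^{d+1}=r^d$. For odd $t$, these changes take $r^d$ from $m(k-1)$ to $k+1$ within the range $[k-1,\,m(k-1)+2]$. For even $t$, they do the same to $N-r^d$. All requests therefore lie in $[0,N]$.

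Since $m(q+Z)<D<(m+2)(q-Z)$, a plan that respects either contract has exactly $m+1$ periods. Write the last day of its $t$-th period as $tq-\pi(t)$, so that $\pi(m+1)=Z$, and put $\pi(0)=0$. The $t$-th period has length $q-\pi(t)+\pi(t-1)$. Hence the regular contract is respected exactly when $\pi$ is non-decreasing. The exceptional contract is respected by every $\pi$ with values in $[0,Z]$.

Under either contract, $|\pi(t)|\le mZ$ for $t\le m$. As $q>(m+1)Z$, a period ending on day $tq-v$ with $t\in[m]$ and $0\le v\le Z$ must be the $t$-th period of its plan. Let $F$ be the set of workers who have day $1$ off. The requests then demand $|F|=k+1$ and

$$
|\{i\in F:\pi_i(t)=v\}|-|\{i\notin F:\pi_i(t)=v\}|=\gamma_t(v)\qquad(t\in[m],\ 0\le v\le Z).\tag{1}
$$

If all $\pi_i$ take values in $[0,Z]$, these conditions are also sufficient for meeting the requests.

Suppose that $S$ exists, and choose $z_t\in e_t\cap S$ for each $t$. We define $\pi$ on $[m]$ for each worker.

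- For each $v\in S$, a regular worker in $F$ has $\pi(t)=v$ for all $t$.
- The exceptional worker is in $F$, and $\pi(t)$ is the end of $e_t$ other than $z_t$.
- The $m(k-1)$ workers outside $F$ are indexed by the pairs $(t,v)$ with $v\in S\setminus\{z_t\}$. For worker $(t,v)$, the value of $\pi$ is $0$ before $t$, is $v$ at $t$, and is $Z$ after $t$.

These plans respect the contracts and satisfy (1).

Conversely, take a feasible schedule. By (1), for each $t$ both ends of $e_t$ occur as values $\pi_i(t)$ with $i\in F$. Remove one worker from $F$, choosing the exceptional worker if it belongs to $F$. Then $k$ regular workers remain, and for each $t$ one of them has $\pi_i(t)\in e_t$. Their sequences are monotone with values in $[0,Z]$. During some pass they are all constant, and their values contain a vertex cover of $G$. ∎

## 4 Fixed upper bounds

In this section the local lower bounds are trivial, all workers share fixed values $u_w,u_o\in\{1,2,\dots\}\cup\{\infty\}$, and the global bounds are individual. By symmetry we assume $u_w\le u_o$. We call a word *valid* if it respects $u_w$ and $u_o$. Our aim is the following dichotomy.

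**Theorem 7.** *In this setting, the complexity of the Heterogeneous DODOSP is as follows.*

| $(u_w,u_o)$ | exact requests | request intervals |
|---|---|---|
| $(1,1)$, $(\infty,\infty)$ | P | P |
| $(1,2)$, $(1,\infty)$ | P | NP-complete |
| every other pair | NP-complete, even for tight instances | NP-complete |

Tight instances for the pair $(2,\infty)$ are the matrix problem mentioned in the abstract. The theorem follows from Propositions 9, 12 and 13.

Our reductions start from the following problem, which Hulett et al. (2008) proved strongly NP-complete.

> **Distinct Numerical Matching with Target Sums**
>
> **Input:** Pairwise disjoint sets $A,B,C$, each of $n$ distinct positive integers, with $\sum A+\sum B=\sum C$.
>
> **Question:** Can $A\cup B\cup C$ be partitioned into triples from $\mathcal T=\{(a,b,c)\in A\times B\times C: a+b=c\}$?

We assume $\mathcal T\neq\emptyset$ and write $K$ for the largest input number.

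### 4.1 NP-completeness

The horizon will consist of *blocks*. Before the first block, between consecutive blocks and after the last one we place a *separator* of three days with exact requests $0,N,0$. Call a word $x$ on a block *admissible* if $010\,x\,010$ is valid. No period can extend across a separator. A plan that reads $010$ on all separators is therefore valid exactly when all its block words are admissible.

The next lemma generalises the example of Section 2.2. We number the days of a block symmetrically around day $0$ and identify a word with its set of work days.

**Lemma 8.** *For every pair in the last row of Theorem 7, there are a block length, integers $L,H$ and admissible words $P,P',Q,Q',M,M'$ such that:*

1. *Every admissible word $x$ satisfies $L+x_0\le |x|\le H-x_0$.*
2. *$|P|=H$, $|P'|=H-1$, $|Q|=L$ and $|Q'|=L+1$.*
3. *Day $0$ is a work day in $P',Q',M,M'$ and a day off in $P,Q$.*
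4. *$P+M+Q'=P'+M'+Q$ as vectors.*

*Proof.* First let $u_o=\infty$, so that $2\le u_w<\infty$. Use the days $-u_w,\dots,u_w$, and put $L=0$ and $H=2u_w$. An admissible word has a zero. If it has only one, that zero is on day $0$. This gives property 1. Let $P$ contain all days except $0$, and let $P'$ contain all days except $-1$ and $2$. Put $Q=\emptyset$, $Q'=M=\{0\}$ and $M'=\{-1,0,2\}$. These words are admissible and have properties 2 and 3. Both sums in property 4 equal $2$ on day $0$ and $1$ elsewhere.

Now let $u_o$ be finite. Then $u_o\ge2$, and $u_o\ge3$ if $u_w=1$. Put $p=u_w+1$, $q=u_o+1$ and $\ell=2pq$, and use the days $j$ with $|j|<\ell$. The separators have zeros on days $\pm\ell$ and ones on days $\pm(\ell+1)$.

Each of the ranges $[1,\ell]$ and $[-\ell,-1]$ splits into $2p$ windows of length $q$, and each window contains a one. Thus $|x|\ge 4p+x_0$. Each of the ranges $[0,\ell-1]$ and $[-\ell+1,0]$ splits into $2q$ windows of length $p$, and each window contains a zero. Thus at least $4q-1+x_0$ of the $2\ell-1$ letters of $x$ are zeros. Property 1 holds with $L=4p$ and $H=2\ell-4q$.

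Define

$$
\begin{aligned}
P&=\{j: p\nmid j\}, & P'&=(P\setminus\{\pm1\})\cup\{0\},\\
Q&=\{j: |j|\equiv1 \pmod q\}, & Q'&=(Q\setminus\{\pm1\})\cup\{0,\pm2\},
\end{aligned}
$$

and

$$
M=\begin{cases}\{0\}\cup\{j\text{ odd}:|j|\ge3\}&\text{if }u_w\ge2,\\ \{0,\pm4\}\cup\{j\text{ odd}:|j|\ge7\}&\text{if }u_w=1,\end{cases}
\qquad M'=M\cup\{\pm2\}.
$$

With the separators attached, the period lengths are bounded as follows.

| words | work periods | off periods |
|---|---|---|
| $P,P'$ | $\le u_w$ | $\le2$ |
| $Q,Q'$ | $1$ | $\le u_o$ |
| $M,M'$ for $u_w\ge2$ | $\le2$ | $\le2$ |
| $M,M'$ for $u_w=1$ | $1$ | $\le3$ |

So all six words are admissible. Properties 2 and 3 follow from the definitions. Finally, $P-P'+Q'-Q$ is the indicator vector of $\{\pm2\}$, which equals $M'-M$. ∎

**Proposition 9.** *For every pair in the last row of Theorem 7, the problem is NP-complete for tight instances.*

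*Proof.* The workers are the elements of $A\cup B\cup C$. Give $a\in A$, $c\in C$ and $b\in B$ the weights

$$
w(a)=2a,\qquad w(c)=c+2K,\qquad w(b)=2b+4K.
$$

All weights are distinct. We create one block for each triple $\tau=(a,b,c)\in\mathcal T$. For this block put

$$
\rho=w(b)-w(c)=w(c)-w(a)>0\qquad\text{and}\qquad \delta_i=w(i)-w(c),
$$

and consider two ways of assigning words to the workers.

| worker $i$ | $\delta_i<-\rho$ | $a$ | $-\rho<\delta_i<0$ | $c$ | $0<\delta_i<\rho$ | $b$ | $\delta_i>\rho$ |
|---|---|---|---|---|---|---|---|
| rejected | $Q$ | $Q'$ | $Q'$ | $M$ | $P'$ | $P$ | $P$ |
| selected | $Q$ | $Q$ | $Q'$ | $M'$ | $P'$ | $P'$ | $P$ |

By property 4, both assignments put the same number of workers on duty on each day. These numbers are the exact requests of the block. Passing from "rejected" to "selected" changes the workloads of $a,b,c$ by $-1,-1,+2$ and leaves the others unchanged.

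Let the *reference schedule* reject every triple, and let $g_i$ be the workload of $i$ in it. Give worker $i$ the bound $U_w=h_i$, where $h_i=g_i-1$ for $i\in A\cup B$ and $h_i=g_i+2$ for $i\in C$. The instance is tight and has $O(n^2)$ days. Selecting the triples of a partition gives a feasible schedule.

Conversely, consider a feasible schedule. Worker $i$ has workload exactly $h_i$.

**Claim.** *In every block, the workloads agree with those of one of the two assignments.*

*Proof of Claim.* In block $\tau$, define the *score* of worker $i$ with word $x$ as $\delta_i|x|+\rho x_0$. By property 1, the score is at most

$$
\delta_iH+(\rho-\delta_i)x_0\quad\text{if }\delta_i\ge0,
\qquad
\delta_iL+(\rho+\delta_i)x_0\quad\text{if }\delta_i\le0.\tag{2}
$$

By properties 2 and 3, every word in the table maximises its worker's score over all admissible words.

The sum of all scores over all blocks equals the weighted sum of the workloads, with weights $w(i)$, plus a term that depends only on the requests. Moreover,

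$$
\sum_i w(i)(h_i-g_i)=2\sum C-2\sum A-2\sum B=0.
$$

Our schedule therefore has the same total score as the reference schedule. Hence every worker attains the maximum score in every block.

Fix a block $\tau=(a,b,c)$. For $i\notin\tau$ we have $\delta_i\notin\{0,\pm\rho\}$, so (2) shows that $x_0$ and $|x|$ are as in the table. Worker $c$ has $x_0=1$. The pair $(|x|,x_0)$ is $(L+1,1)$ or $(L,0)$ for worker $a$, and it is $(H,0)$ or $(H-1,1)$ for worker $b$. The request on day $0$ forces exactly one of $a$ and $b$ to work on that day. The total request of the block then determines the workload of $c$. ∎

Call $\tau$ selected if its block has the workloads of the second assignment. Comparing $h_i$ with $g_i$ shows that every worker lies in exactly one selected triple. ∎

### 4.2 Polynomial cases

We first show that work can always be moved from a busier worker to a less busy one. The proof uses the standard lattice property of difference constraints (see Murota, 2003).

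**Lemma 10.** *If $x,y$ are valid plans with $|x|>|y|$, there are valid plans $x',y'$ with $x'+y'=x+y$ and $|x'|=|x|-1$.*

*Proof.* Through their partial sums, valid plans correspond to the integer sequences $X^0,\dots,X^D$ with $X^0=0$ and

$$
0\le X^d-X^{d-1}\le1,\qquad X^{d+u_w}-X^{d-1}\le u_w,\qquad X^{d+u_o}-X^{d-1}\ge1
$$

whenever the indices are in range. These inequalities are preserved by adding a constant and by taking pointwise minima or maxima. Let $X,Y$ be the partial sums of $x,y$, and put $s=|x|-|y|-1\ge0$. The sequences $X'=\min(X,Y+s)$ and $Y'=\max(X-s,Y)$ start at $0$ and sum to $X+Y$. The first ends at $|x|-1$. ∎

Now let $u_w=1$ and $u_o\in\{1,2,\infty\}$, and let the requests be exact. On day $d$, call a worker *barred* if they worked on day $d-1$. Call them *forced* if $d>u_o$ and they had the previous $u_o$ days off. All other workers are *free*.

> **Algorithm 1.** For $d=1,\dots,D$, put all forced workers on duty. Add free workers in order of increasing index until exactly $r^d$ workers are on duty. Report failure if this is impossible.

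For $u_o=\infty$ and prescribed workloads, tractability is due to Picouleau (2001) and Dürr et al. (2003). The following argument covers all three values of $u_o$.

**Lemma 11.** *Let $u_w=1$ and $u_o\in\{1,2,\infty\}$. If some schedule of valid plans meets the exact requests, Algorithm 1 finds one. For every $k$, its first $k$ workers have at least as much total work as any $k$ workers in any such schedule.*

*Proof.* In any valid schedule for the days before $d$, exactly $r^{d-1}$ workers are barred on day $d$, where $r^0=0$. If $d\le u_o$, nobody is forced. If $d>u_o$, then $u_o\le2$, so nobody works twice in the previous $u_o$ days, and exactly $N-r^{d-u_o}-\dots-r^{d-1}$ workers are forced. Whether day $d$ can be completed is thus independent of earlier choices. This proves the first statement.

Let $Y^d$ be the total work of the algorithm's first $k$ workers up to day $d$. Let $X^d$ be the same quantity for any $k$ workers of another such schedule. Both are $0$ for $d\le0$. We show $Y^d\ge X^d$ by induction.

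If all free workers among the first $k$ work on day $d$, then each of the first $k$ works on day $d-1$ or day $d$. Hence $Y^d=Y^{d-2}+k\ge X^{d-2}+k\ge X^d$.

Otherwise, a worker with index above $k$ works on day $d$ only if forced. For $d\le u_o$ this gives $Y^d=Y^{d-1}+r^d\ge X^d$. For $d>u_o$, each of these $N-k$ workers works exactly once on the days $d-u_o,\dots,d$. In the other schedule, each of the remaining $N-k$ workers works at least once on these days. So $Y^d-Y^{d-u_o-1}\ge X^d-X^{d-u_o-1}$, which completes the induction. ∎

**Proposition 12.** *All cases marked P in Theorem 7 can be decided in polynomial time.*

*Proof.* For $(\infty,\infty)$, we ask for a bipartite graph between workers and days with degrees in given intervals, which is a flow problem. For $(1,1)$ there are only two valid plans. We determine which of them each contract allows and try every possible number of workers using the first.

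It remains to treat $(1,2)$ and $(1,\infty)$ with exact requests. Call a vector *attainable* if it is the workload vector of a schedule of valid plans that meets the requests. Reject if Algorithm 1 fails, and otherwise let $g$ be its workload vector.

By Lemma 11, every attainable vector is majorised by $g$: it has the same sum, and for each $k$ its $k$ largest entries sum to at most those of $g$. Conversely, every integer vector majorised by $g$ arises from a permutation of $g$ by repeatedly moving one unit from a larger entry to a smaller one (Muirhead's lemma; see Marshall et al., 2011). By Lemma 10, such a vector is attainable. So attainability is easy to test.

Among the vectors in $\{0,\dots,D\}^N$ that respect the global bounds and sum to $\sum_d r^d$, compute by dynamic programming a vector $h$ that minimises $\sum_i h_i^2$. Reject if there is none. We claim that the instance is feasible exactly when $h$ is attainable.

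One direction is clear. For the other, let $h'\ne h$ be the workload vector of a feasible schedule. Choose $i,j$ with $h'_i>h_i$ and $h'_j<h_j$. Moving a unit from $h_j$ to $h_i$ would respect the global bounds, so minimality gives $h_i+1\ge h_j$. Thus $h'_i>h'_j$. By Lemma 10 we can move one work day from $i$ to $j$, which preserves feasibility and brings $h'$ closer to $h$. Repeating this step reaches $h$. ∎

### 4.3 Request intervals

For identical workers, request intervals do not change the complexity. Here they do.

**Proposition 13.** *For $(u_w,u_o)\in\{(1,2),(1,\infty)\}$, the problem with request intervals is NP-complete.*

*Proof.* Use blocks with days $-7,\dots,7$ and the same separators as before. Put $L=5$ if $u_o=2$, and $L=0$ if $u_o=\infty$. Every admissible word satisfies

$$
L+x_{-2}+x_2\ \le\ |x|\ \le\ 8-\max(x_{-2},x_2).\tag{3}
$$

For $u_o=2$, the lower bound comes from the windows $[-8,-6]$, $[-5,-3]$, $[-1,1]$, $[3,5]$ and $[6,8]$. The upper bound holds because the set $P$ of all odd days is the only set of eight pairwise non-adjacent days in the block.

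The upper bound is attained by $P$ and by $P'=\{0,\pm2,\pm5,\pm7\}$. The lower bound is attained for each value of $(x_{-2},x_2)$. For $u_o=\infty$, take the subsets of $\{\pm2\}$. For $u_o=2$, take $\{0,\pm3,\pm6\}$, the word $\{-7,-5,-2,0,3,6\}$, its mirror image, and $P'$.

The workers are again $A\cup B\cup C$, with one block for each $(a,b,c)\in\mathcal T$. In this block, the reference schedule is as follows.

- A worker $i\in A\cup B$ works on day $-2$ exactly if $i\le a$, works on day $2$ exactly if $i\le b$, and attains the lower bound in (3).
- A worker $i\in C$ uses $P'$ if $i<c$, and $P$ otherwise.

The resulting numbers of workers on days $\pm2$ are the lower requests for those days. All other request bounds inside blocks are trivial. Using $U_w$ and $U_o$, we fix each workload at one less than in the reference schedule.

*Selecting* $(a,b,c)$ means that $c$ changes to $P'$, worker $a$ gives up day $-2$, and worker $b$ gives up day $2$, with $a$ and $b$ still attaining the lower bound in (3). The requests remain satisfied, and each of the three workloads falls by one. A partition therefore gives a feasible schedule.

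For the converse, define the score of worker $i$ in block $(a,b,c)$ as

$$
\pm\, i\,|x|+a\,x_{-2}+b\,x_2,
$$

with sign $+$ for $i\in C$ and sign $-$ otherwise. By (3), the score is at most

$$
\begin{cases}-iL+(a-i)x_{-2}+(b-i)x_2&\text{for }i\in A\cup B,\\ 8i+a\,x_{-2}+b\,x_2-i\max(x_{-2},x_2)&\text{for }i\in C.\end{cases}
$$

As $a+b=c$, the reference schedule maximises every score. The lower requests and the equation $\sum A+\sum B=\sum C$ show that a feasible schedule has at least the same total score. Hence it too maximises every score, and it meets the lower requests on days $\pm2$ exactly.

Maximality makes the relevant inequality in (3) an equality. It also determines all entries on days $\pm2$, except $x_{-2}$ for worker $a$, $x_2$ for worker $b$, and a common value $x_{-2}=x_2$ for worker $c$. The two requests tie these choices together. So the workloads in each block are either those of the reference schedule or those after selecting the triple. The prescribed workloads place every worker in exactly one selected triple. ∎

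*Remark.* Unless P = NP, the restrictions of Theorems 3 and 7 cannot be imposed together. Suppose that the local lower bounds are trivial, and that the local upper bounds and the number of distinct contracts are fixed. Then the criterion quoted in Proposition 5 yields a polynomial dynamic program. For each contract, it stores the total work so far and a constant number of recent daily head counts.

## 5 Shared and individual bounds

A *variant* of the problem declares each of the six bounds to be trivial, shared by all workers, or individual. The values of shared and individual bounds are part of the input. One case is still missing for a classification of all variants. It has a short reduction from numerical matching, which Kanellopoulos et al. (2026) also use for the related problem of finite pinwheel scheduling.

**Lemma 14.** *With exact requests, the problem is NP-complete if any one local bound is individual and all other bounds are trivial.*

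*Proof.* By symmetry it suffices to treat $l_w$ and $u_o$. Take an instance of the matching problem with polynomially bounded numbers, and let the workers be the elements of $C$.

For $l_w$, use the days $-K,\dots,K$. The request is $|\{a\in A:a\ge-d\}|$ for $d\le0$ and $|\{b\in B:b\ge d\}|$ for $d\ge0$. Worker $c$ has $l_w=c+1$. Everybody works on day $0$, and the total request is $\sum_{c\in C}(c+1)$. So worker $c$ must work exactly on an interval $[-\alpha,\beta]$ containing $0$, with $\alpha+\beta=c$. The requests are met if and only if the values $\alpha$ enumerate $A$ and the values $\beta$ enumerate $B$.

For $u_o$, use the days $-2K,\dots,2K$. The request is $1$ on the days $-K-a$ for $a\in A$ and $K+b$ for $b\in B$, and $0$ elsewhere. Worker $c$ has $u_o=2K+c-1<3K$. Every worker needs a work day on each side of day $0$, and so gets exactly one of each kind. The two outer off periods are shorter than $K$. The middle one respects $u_o$ if and only if $a+b\le c$. Since $\sum A+\sum B=\sum C$, these inequalities hold for all workers exactly when they are all equalities. ∎

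**Theorem 15.** *For exact requests, and likewise for request intervals, a variant can be decided in polynomial time if*

1. *all local bounds are trivial, or*
2. *no bound is individual, and both local lower bounds or both global bounds are trivial.*

*Every other variant is NP-complete.*

*Proof.* Case 1 is the flow problem from Proposition 12. Case 2 is given by Theorems 9 and 16 of Nießen and Paschmanns (2024).

Consider any other variant. If a local bound is individual, Lemma 14 applies. If a global bound and a local lower bound are both present, their Theorem 8 applies. In the remaining case, a global bound is individual and a local upper bound is shared. Then Proposition 9 for $(2,\infty)$ applies, together with the remark in Section 2.1. ∎

## 6 Summary

Both polynomial cases of the DODOSP depend on all workers being identical. When the bounds are part of the input, one exceptional worker makes each case NP-complete. For exact requests without local lower bounds, the threshold is two exceptional workers. With individual workloads and no local lower bounds, the problem is already NP-complete for every fixed limit of at least two consecutive work days, even if off periods are unrestricted.

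Our reductions leave no slack in the workloads or period lengths. It would be interesting to know how much overtime an efficient algorithm needs to accommodate a fixed number of exceptional workers.
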